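# A Shorter Tale of Guillotine Bin Packing

Claude

*Autonomous unpublished manuscript*

## Abstract

In guillotine two-dimensional bin packing, rectangles must be placed, axis-parallel and unrotated, into as few unit squares as possible, so that they can be recovered by successive edge-to-edge cuts. Bansal, Lodi and Sviridenko proved that this problem has an asymptotic polynomial time approximation scheme, and that a constant number of cutting stages suffices to come asymptotically within a factor $1+\varepsilon$ of the optimum.

We give a short, self-contained proof of both statements. The algorithm greedily glues thin and small rectangles into large blocks, and a randomly shifted grid shows that gluing barely increases the optimum. An instance with only large rectangles is then handled by one induction and an enumeration. The proof uses neither fractional packings nor linear programming. It also lowers the bound on the number of stages from a tower of exponentials to $(1/\varepsilon)^{O(1/\varepsilon)}$.

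## 1. Introduction

An instance of two-dimensional bin packing is a set $R$ of rectangles, called *items*, with rational sides in $(0,1]$. They are to be placed in unit square *bins*, parallel to the axes, without rotation or overlap. In the *guillotine* version, the items of each bin must be separable by cutting the bin in two along a horizontal or vertical line that avoids their interiors, and continuing in the same way in both pieces. The cuts fall into *stages*, and a new stage begins whenever the direction changes.

We write $OPT(R)$ for the least number of bins in a guillotine packing, and $OPT_k(R)$ for the least number when at most $k$ stages are allowed. An *asymptotic polynomial time approximation scheme* (APTAS) finds, for each fixed $\varepsilon>0$ and in polynomial time, a packing with at most $(1+\varepsilon)OPT(R)+O_\varepsilon(1)$ bins. Here $O_\varepsilon(1)$ is a quantity bounded in terms of $\varepsilon$ alone, while $O(\cdot)$ hides only absolute constants.

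### 1.1. Previous Work

Fernandez de la Vega and Lueker [6] obtained an APTAS for one-dimensional bin packing by *linear grouping*. Kenyon and Rémila [9] extended their method to strip packing. Without the guillotine constraint, two-dimensional bin packing has no APTAS unless P = NP [2]. Caprara, Lodi and Monaci [4] gave one for two-stage packings.

Bansal, Lodi and Sviridenko [3] gave an APTAS for guillotine packings with any number of stages. Their proof has two parts.

- The first part bounds the number of stages. It slices and rounds the thin items, shortens the tree of cuts by merging regions at different depths, and then restores whole items and small items by the method of [9].
- The second part is an algorithm for $k$ stages. It classifies the items again, rounds the regions level by level, guesses the trees, and fills their leaves using a matching and a configuration linear program.

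We know of no other proof of their theorem. The closest later structural results are those of Khan and Sharma [11], for bin packing when every item is thin in some direction, and of Khan, Maiti, Sharma and Wiese [10], for guillotine knapsack. Both rearrange an optimal packing into compartments.

### 1.2. Our Results

We give a new proof of the following theorem. Apart from the bound on the number of stages in (a), it is due to [3].

**Theorem 1** *Fix $\varepsilon$ such that $1/\varepsilon\ge2$ is an integer. For any instance $R$, one can compute in polynomial time:*

*(a) a guillotine packing with at most $(1+O(\varepsilon))OPT(R)+O_\varepsilon(1)$ bins and at most $\varepsilon^{-4/\varepsilon}+1$ stages;*

*(b) for any given $k\ge1$, a $(k+2)$-stage packing with at most $(1+O(\varepsilon))OPT_k(R)+O_\varepsilon(1)$ bins.*

After rescaling $\varepsilon$, part (a) is the APTAS. It also implies the structural theorem of [3], whose bound on the number of stages is a tower of height linear in $1/\varepsilon$. Part (b) is an intermediate step in [3] and a by-product here. Our only outside tools are the inequalities of Markov and Hoeffding and an algorithm for bipartite matching.

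### 1.3. Overview of Techniques

A bin needs many cuts only if it contains thin or small items. We get rid of such items at the outset, by sorting them and gluing them into blocks of constant thickness $\gamma$.

To see that the blocks can be packed, lay a random grid of mesh $\gamma$ over each bin of an optimal packing. Delete the items that contain no grid point, and inflate the short sides of the others to $\gamma$. This preserves the area of each item in expectation, so the inflated items provide places for nearly all the blocks. If a cut has a thin piece on one side, it can move to a grid line and still separate the inflated items. The remaining cuts stay where they are. Their total length is bounded, so we can afford to clear a margin beside them. Each cut is examined on its own, and the depth of the tree plays no role. This argument is the new part of the proof.

Once all items are large, each bin has a bounded number of cuts. We round the position of the first cut by exchanging left parts between bins, and recurse. Only a constant number of bin layouts remain, and the algorithm tries all possibilities.

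Several ingredients are borrowed. The classification of items follows [3]. So do the ideas of Section 4, namely applying linear grouping [6] to regions from the top down, then guessing and matching; we only recast them in a shorter form. Our greedy grouping is a variant of shelf packing [5] and of the grouping in [9]. Gluing was used in one dimension by Rothvoss [13]. Thin pieces are moved to one side in [3] and [10]. Shifted grids go back to Hochbaum and Maass [7] and were applied to guillotine cuts in [1]. Selecting objects in proportion to their size by equally spaced points is systematic sampling [12].

## 2. Preliminaries

### 2.1. Definitions

An item $r$ has width $w_r$ and height $h_r$. The total area of a set $X$ is $a(X)$, so $a(R)\le OPT(R)$. Placed rectangles are half-open, of the form $[x,x+w)\times[y,y+h)$.

**Definition 1** *A layout of a rectangular box is either the uncut box, or a horizontal or vertical cut dividing the box into two parts, together with a layout of each part. The uncut boxes are its cells. Its shape is the ordered binary tree of cuts, with their directions recorded and their positions forgotten.*

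**Definition 2** *A guillotine packing gives each bin a layout and each item a cell of its own that contains it. It is $k$-stage if the cuts on every root-to-leaf path form at most $k$ runs of parallel cuts.*

As in [3], trimming an item out of its cell does not count as a stage. A box can be enlarged without changing its shape, by stretching the cells along its boundary. In particular, a cut with no item on one side can be deleted.

### 2.2. Two Tools

The *$t$-grouping* of a set $X$ of items is obtained as follows. Scan the items in order of nonincreasing height, and close the current group as soon as its total width is at least $t$. This gives closed groups $G_1,\dots,G_N$ and a last, open group $G_{N+1}$ of total width less than $t$. A closed group without its last item also has total width less than $t$.

Let $h_j$ be the height of the first item of $G_j$, or $0$ if there is none. For $j\le N$, every item of $G_j$ has height at least $h_{j+1}$, so $t\,h_{j+1}\le a(G_j)$. Hence
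$$h_1+\dots+h_{N+1}\le h_1+a(X)/t. \tag{1}$$

**Lemma 1** (cf. [5]) *Any set $X$ of items has a two-stage packing into at most $4a(X)+5$ bins, computable in polynomial time.*

**Proof:** Take the $1$-grouping. Group $G_j$ fits on two shelves of width $1$ and height $h_j$, one for its last item and one for the rest. By (1) the shelves have total height at most $2a(X)+2$. Now scan the shelves, closing a batch as soon as its total height is at least $1$. There are at most $2a(X)+2$ closed batches. Each fits in two bins, and the open batch fits in one. ∎

**Lemma 2** (Hoeffding [8]) *If $Z$ is a sum of $m$ independent random variables with values in $[0,b]$, and $s>0$, then $\Pr[Z\le \mathbb E Z-s]\le\exp(-2s^2/(mb^2))$.*

## 3. Structural Theorem

**Theorem 2** *Let $1/\varepsilon\ge2$ be a fixed integer. From $R$ one can compute in polynomial time a number $\gamma\ge\varepsilon^{2/\varepsilon}$ with $1/\gamma$ an integer, a set $D\subseteq R$, a collection $J$ of rectangles with all sides in $[\gamma,1]$, and a two-stage packing of $R\setminus D$ into the rectangles of $J$, such that*
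$$a(D)\le4\varepsilon\,a(R)+2\qquad\text{and}\qquad OPT(J)\le(1+35\varepsilon)\,OPT(R)+O_\varepsilon(1).$$

**Proof:** Sections 3.1 and 3.2 construct $D$ and $J$. Sections 3.3 to 3.5 bound $OPT(J)$ and are not part of the algorithm.

### 3.1. Classification of Items

The intervals $(\varepsilon^{2i+1},\varepsilon^{2i-1}]$, $i=1,\dots,1/\varepsilon$, are disjoint. So for some $i$, the items with a side in the $i$-th interval have total area at most $2\varepsilon\,a(R)$. Call them *medium* and put them in $D$. Set
$$\gamma=\varepsilon^{2i},\qquad\delta=\gamma/\varepsilon.$$
Each side of every other item is *short* (at most $\varepsilon\gamma$) or *long* (greater than $\delta$). This gives four classes:

- $B$: both sides long;
- $V$: short width and long height;
- $H$: long width and short height;
- $S$: both sides short.

### 3.2. Gluing

To *glue* a set $X$ of rectangles of short width, take its $\gamma$-grouping. For each closed group $G_j$, create a *block* of width $\gamma$ and height $h_j$, and place all members of $G_j$ except the last side by side in it. Discard these last members and the open group.

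The last member of $G_j$ has width at most $\varepsilon\gamma$ and has the least height in a group of total width at least $\gamma$. Its area is therefore at most $\varepsilon\,a(G_j)$. In total, gluing discards area at most $\varepsilon\,a(X)+\gamma$. Rectangles of short height are glued in the same way, with the axes exchanged.

Glue $V$ and glue $H$. For $S$, glue twice. The first pass produces strips of width $\gamma$ and short height, whose total height is at most $\gamma+a(S)/\gamma$ by (1). The second pass glues these strips, with the axes exchanged, into $\gamma\times\gamma$ squares. These squares are the blocks of class $S$. Each uses up strips of total height at least $\gamma$, so
$$\text{the number of blocks of class } S\text{ is at most }1+a(S)/\gamma^2. \tag{2}$$

Let $J$ consist of the items of $B$ and the blocks of classes $V$, $H$ and $S$. All their sides lie in $[\gamma,1]$, and each block is packed in at most two stages. Add to $D$ all discarded items, including those in discarded strips. Since $\gamma\le1/4$,
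$$a(D)\le2\varepsilon\,a(R)+\varepsilon\big(a(V)+a(H)+2a(S)+\gamma^2\big)+4\gamma\le4\varepsilon\,a(R)+2.$$

### 3.3. Major Cuts and Their Margins

Let $m=\max(OPT(R),m_0)$, where $m_0$ depends only on $\varepsilon$ and is chosen in Section 3.5. Fix a guillotine packing of $R$ in $m$ bins, some possibly empty, and delete the medium items. All items of $B$, $V$, $H$ and $S$ stay, including those discarded in gluing.

The two parts of a cut can be interchanged together with their contents. We may therefore assume that at each vertical cut the left part is at least as wide as the right, and at each horizontal cut the lower part is at least as tall as the upper.

A vertical cut is *major* if both its parts are wider than $\delta$, and *minor* otherwise. Thus **every item in the right part of a minor vertical cut has short width**. We also regard the right edge of the bin as a major cut, whose left part is the whole bin. The *margin* of a major vertical cut is the rectangle of width $2\gamma$ immediately to its left, along its full length.

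Horizontal cuts and the top edge are treated symmetrically, with margins below them. An item is *marginal* if it is contained in some margin.

**Lemma 3** *The marginal items of a bin have total area at most $4\varepsilon$.*

**Proof:** Take a horizontal line through the bin that contains no horizontal cut, and consider the vertical cuts meeting it in the order in which they are made. When a major cut is made, no earlier cut enters either of its parts. So along this line it is more than $\delta$ away from all earlier cuts and from both edges of the bin. Hence at most $1/\delta$ major vertical cuts meet the line, the right edge included. Their margins cover length at most $2\gamma/\delta=2\varepsilon$ on it.

Integrating over the lines, the margins of vertical cuts cover area at most $2\varepsilon$. The same holds for horizontal cuts. ∎

### 3.4. Snapping to a Grid

For each bin choose $\alpha,\beta\in[0,\gamma)$, and consider the grid $(\alpha+\gamma\mathbb Z)\times(\beta+\gamma\mathbb Z)$. The bin contains exactly $1/\gamma^2$ grid points.

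Every item containing a grid point receives a *slot*, which is the rectangle obtained by treating the item's two projections separately:

- a long projection is left unchanged;
- a short projection contains exactly one grid coordinate $g$, and is replaced by $[g,g+\gamma)$.

Other items receive no slot. A slot never begins to the left of its item or below it. Each item of $B$ is its own slot.

**Lemma 4** *For every $\alpha,\beta$, the slots of the non-marginal items of a bin lie in that bin and form a guillotine packing.*

**Proof:** Consider only non-marginal items that have slots. For each cut we find a parallel line separating the slots that come from its two parts. By symmetry, let the cut be vertical, at abscissa $x$.

*If the cut is major, we keep the line at $x$.* Slots from the right part begin at or after $x$. An item of long width in the left part keeps its projection, which ends at or before $x$. An item of short width in the left part begins before $x-2\gamma$, since it is not marginal. Its grid coordinate satisfies $g<x-\gamma$, so its slot ends before $x$.

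*If the cut is minor, we take the line at the least grid abscissa $x'\ge x$.* Every item in the right part has short width, and its grid coordinate satisfies $g\ge x$. Hence $g\ge x'$. An item of long width in the left part ends at or before $x\le x'$. An item of short width in the left part has $g<x'$, and hence $g+\gamma\le x'$.

The first case, applied to the right and top edges, shows that the slots lie in the bin. Now cut along the new lines, following the original tree. If a line misses the interior of the current box, then one of the two sets it separates is empty; skip that cut and continue with the subtree of the other set. Each slot ends up in a cell of its own. ∎

### 3.5. Placing the Blocks in the Slots

Choose all the offsets $\alpha,\beta$ uniformly and independently. A short projection of length $\ell$ then contains a grid coordinate with probability $\ell/\gamma$, which gives the following.

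| Class of $r$ | Size of its slot | Probability of having a slot |
|---|---|---|
| $B$ | $w_r\times h_r$ | $1$ |
| $V$ | $\gamma\times h_r$ | $w_r/\gamma$ |
| $H$ | $w_r\times\gamma$ | $h_r/\gamma$ |
| $S$ | $\gamma\times\gamma$ | $w_rh_r/\gamma^2$ |

In each case the expected slot area is $w_rh_r$. By Lemma 3 and Markov's inequality, with probability at least $1/2$,
$$\text{the slots of the marginal items have total area at most }8\varepsilon m. \tag{3}$$

Fix one of the classes $V,H,S$, and let $Q_1,\dots,Q_N$ be its blocks in order of creation. Let $Z_j$ count the slots of items of this class, marginal or not, that are large enough to hold $Q_j$. We claim that
$$\mathbb E Z_j\ge j-1.$$
For $V$, the items of $G_1,\dots,G_{j-1}$ are at least as tall as $Q_j$ and have total width at least $(j-1)\gamma$, so the claim follows from the table. The class $H$ is symmetric. For $S$, every slot holds every block, and $\mathbb E Z_j=a(S)/\gamma^2\ge N-1$ by (2).

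The bins contribute independently to $Z_j$, each at most $1/\gamma^2$. In particular $N-1\le\mathbb E Z_N\le m/\gamma^2$. By Lemma 2 and a union bound, the statement
$$Z_j\ge j-1-\varepsilon m\quad\text{for all three classes and all }j \tag{4}$$
fails with probability at most $3(m/\gamma^2+1)\exp(-2\varepsilon^2\gamma^4m)$. Since $\gamma\ge\varepsilon^{2/\varepsilon}$, we can choose $m_0$, depending only on $\varepsilon$, so that this is below $1/2$ for all $m\ge m_0$. Fix offsets for which both (3) and (4) hold.

Pack the slots of non-marginal items into the $m$ bins by Lemma 4. Pack the other slots into at most $32\varepsilon m+5$ new bins by (3) and Lemma 1. Put each item of $B$ in its own slot.

In each of the other three classes, give the first $s=\lceil\varepsilon m\rceil+1$ blocks a new bin each. Put the remaining blocks, in order, into free slots of their class. This never fails: by (4) at least $j-s$ slots can hold $Q_j$, and only $j-s-1$ slots of the class are occupied when its turn comes. Therefore
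$$OPT(J)\le m+(32\varepsilon m+5)+3s\le(1+35\varepsilon)m+11.$$
As $m\le OPT(R)+m_0$, Theorem 2 follows. ∎

## 4. Algorithm for Large Items

It remains to pack $J$. We show that a near-optimal packing needs only a constant number of different layouts, and then search for them.

**Theorem 3** *Let $1/\varepsilon$ and $1/\gamma$ be fixed positive integers, and let $J$ be an instance with all sides at least $\gamma$. In polynomial time one can find a guillotine packing of $J$ with at most $(1+2\varepsilon)OPT(J)$ bins and fewer than $1/\gamma^2$ cuts per bin.*

### 4.1. Rounding the Cuts

**Lemma 5** *Let $1/\eta$ be a positive integer. Suppose items are packed in $m$ boxes of equal size, whose layouts share a shape $T$ with $c$ cuts. Then the items can be repacked into at most $(1+\eta)^c\,m$ boxes of that size, using at most $(1+1/\eta)^c$ different layouts, all of shape $T$.*

**Proof:** We use induction on $c$. For $c=0$ there is only one layout. Otherwise assume, by symmetry, that the first cut is vertical. Number the boxes so that the widths of their left parts satisfy $x_1\le\dots\le x_m$. Put $x_j=x_1$ for $j<1$ and $x_j=x_m$ for $j>m$. Let $q=\lfloor\eta m\rfloor$.

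For $i=1,\dots,m+q$, form a new box from the left part of box $i-q$ and the right part of box $i$. A part whose index is outside $1,\dots,m$ is empty and gets any layout of the required shape. Cut the new box at $x_j$, where $j$ is the unique multiple of $q+1$ in $\{i-q,\dots,i\}$. Both parts fit, because
$$x_{i-q}\le x_j\le x_i,$$
and we stretch them to fill their sides. Since $0\le j\le m+q<(1+1/\eta)(q+1)$, at most $1+1/\eta$ values of $j$ occur.

Consider the $m_j$ new boxes with a given $j$. Their left parts have a common size and a common shape with $c_1$ cuts. Their right parts have a common size and a common shape with $c_2$ cuts, where $c_1+c_2=c-1$. Apply the induction hypothesis to each family. Pad the smaller resulting family with empty copies of one of its layouts, and pair left parts with right parts arbitrarily. This yields at most $(1+\eta)^{c-1}m_j$ boxes, with at most $(1+1/\eta)^{c_1}(1+1/\eta)^{c_2}=(1+1/\eta)^{c-1}$ layouts.

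Summing over $j$ and using $\sum_j m_j=m+q\le(1+\eta)m$ gives both bounds. ∎

### 4.2. Finding the Layouts

**Proof of Theorem 3:** Let $n=|J|$ and $K=1/\gamma^2$. Take an optimal packing and delete the cuts that have no item on one side. A bin holds at most $K$ items, so it now has fewer than $K$ cuts. There are at most $8^K$ shapes with fewer than $K$ cuts.

Apply Lemma 5, with $\eta=\varepsilon/K$, to the bins of each shape, and drop any empty bins. Since $(1+\eta)^K\le e^\varepsilon\le1+2\varepsilon$, we obtain a packing $\mathcal P$ with at most $(1+2\varepsilon)OPT(J)$ bins and at most $L=8^K(1+K/\varepsilon)^K$ different layouts.

A *template* is a shape with fewer than $K$ cuts in which each leaf is labelled with a size $w\times h$. Here $w$ is zero or the width of some item, and $h$ is zero or the height of some item. There are at most $8^K(n+1)^{2K}$ templates. Compute sizes up the tree: at a vertical cut add the widths and take the larger height, and at a horizontal cut add the heights and take the larger width. The template is *valid* if the size at the root is at most $1\times1$. In that case a bin can be cut so that every leaf of positive area gets a cell at least as large as its label.

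The algorithm tries every list of at most $L$ valid templates, each with a multiplicity of at most $n$. For each list it tests, by bipartite matching, whether the items can be assigned to distinct leaves, among all the copies, whose labels are large enough. It returns a successful list with the fewest bins. Since $K$ and $L$ are constants, this takes polynomial time.

To bound the number of bins, take each layout of $\mathcal P$ and label each of its cells with the largest width and the largest height of an item occupying that cell in any bin with this layout. Use $0\times0$ if there is no such item. The labels do not exceed the cells, so these templates are valid. With their multiplicities in $\mathcal P$ they form a successful list. ∎

### 4.3. The Algorithm

**Proof of Theorem 1(a):** The algorithm has three steps, all deterministic.

1. Compute $\gamma$, $D$ and $J$ by Theorem 2.
2. Pack $J$ by Theorem 3, and replace each block by its contents.
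3. Pack $D$ into new bins by Lemma 1.

The number of bins is at most
$$(1+2\varepsilon)\,OPT(J)+4a(D)+5\le\big((1+2\varepsilon)(1+35\varepsilon)+16\varepsilon\big)\,OPT(R)+O_\varepsilon(1).$$
The packing of $J$ has at most $\gamma^{-2}-1$ stages, and opening the blocks adds at most two. So there are at most $\varepsilon^{-4/\varepsilon}+1$ stages. ∎

**Proof of Theorem 1(b):** Let $k\ge2$, and start Section 3.3 from an optimal $k$-stage packing. Interchanging parts, moving cuts and skipping cuts add no stages, and the new bins of Section 3.5 have at most two. Hence
$$OPT_k(J)\le(1+35\varepsilon)OPT_k(R)+O_\varepsilon(1).$$
Lemma 5 preserves shapes, so the search of Section 4.2, restricted to $k$-stage shapes, uses at most $(1+2\varepsilon)OPT_k(J)$ bins. Opening the blocks gives at most $k+2$ stages.

For $k=1$, argue in the same way with the shapes in which no vertical cut follows a horizontal one. These include all one-stage shapes, and those of Lemma 1 with the axes exchanged. Inside a block no horizontal cut follows a vertical one, so the result has at most three stages. ∎

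## 5. Conclusions

Asymptotically, guillotine bin packing reduces to the case of large items by a greedy rule that never consults a packing. The bound on the number of stages then follows from counting the items in a bin.

That bound is exponential in $1/\varepsilon$ only because $\gamma$ must be chosen so that the medium items have little area. We do not know whether a number of stages polynomial in $1/\varepsilon$ suffices. We have also not treated the two variations announced without proof at the end of [3], namely rotations and the reduction from $k+2$ to $k$ stages.
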